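# Optimal Auctioneer Surplus in Procurement Auctions via Averaged Greedy Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

An auctioneer with a known monotone submodular valuation $f$ buys services from sellers with private costs. For every $\beta\in[0,1]$, truthful polynomial-time auctions are known to reach welfare essentially $(1-e^{-\beta})f(\mathsf{OPT})-\beta\,c(\mathsf{OPT})$, which is optimal even when costs are public. To the auctioneer herself, these auctions promise only that her surplus, value minus payments, is non-negative. We ask how much of the guarantee she can keep.

We show that she can keep all of it. For every $\beta\in(0,1]$ we give a prior-free, universally truthful, polynomial-time auction that never runs a deficit and whose expected *surplus* is at least $(1-e^{-\beta})f(\mathsf{OPT})-\beta\,c(\mathsf{OPT})$. At $\beta=1$ this raises the coefficient $1/2$ implicit in earlier work to the optimal $1-1/e$.

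The range of $\beta$ cannot be extended. With unlimited computation, the best coefficient for surplus is exactly $\beta(1-e^{-1/\beta})$, even for XOS valuations, and this falls below $1-e^{-\beta}$ as soon as $\beta>1$.

## 1 Introduction

We study procurement auctions with one auctioneer and a set $\mathcal N$ of sellers. Seller $i$ can provide a service at a private cost $c_i$, and the auctioneer values a set $S$ of services at $f(S)$, where $f$ is monotone and submodular. Buying $S$ creates welfare $f(S)-c(S)$, where $c(S)=\sum_{i\in S}c_i$. The payments $p_i$ divide this welfare between the sellers and the auctioneer, whose share $f(S)-\sum_ip_i$ is her *surplus*.

Welfare admits no efficient multiplicative approximation, so the literature uses bi-criteria $(\alpha,\beta)$ guarantees of the form $\alpha f(\mathsf{OPT})-\beta c(\mathsf{OPT})$. With public costs, the best coefficient attainable in polynomial time is $\alpha=1-e^{-\beta}$ [4, 11, 13, 17]. Deng, Karbasi, Mirrokni, Paes Leme, Velegkas and Zuo [7] attain it with private costs for $\beta\in[0,1]$, up to a vanishing term. Their mechanisms are incentive compatible (IC), individually rational (IR), and have non-negative auctioneer surplus (NAS).

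NAS is meant to give the auctioneer a reason to hold the auction, but it may leave her with nothing. Given a single seller of cost zero, the distorted greedy mechanism of [7] pays that seller the full value of the service. This suggests asking for the bi-criteria guarantee on the surplus itself.

There are two obstacles, and at $\beta=1$ each one alone costs $f(\mathsf{OPT})/e$. The first is the hardness of choosing a good set. The second is the rent that sellers earn from private information, which is already present with one seller [3]. The known remedies conflict. Distorted greedy ends by offering sellers their full marginal value, whereas the optimal single-seller lottery never offers more than a $1-1/e$ fraction of it. One would therefore expect the two losses to compound. We show that they do not.

### 1.1 Our Results

In Section 3 we solve an online pricing problem for one seller whose marginal value is lowered over time by an adversary. This is the technical core of the paper. Offers are made at Poisson times, and the price is the smallest backward average of the seller's distorted marginal value, subject to a random cap.

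In Section 4 we run this rule for all sellers together. For each $\beta\in(0,1]$ we obtain a mechanism that

- is IC, IR and NAS for every outcome of its coins;
- makes $O(n^3)$ value queries, where $n=|\mathcal N|$;
- has expected surplus at least $(1-e^{-\beta})f(O)-\beta c(O)$ for every $O\subseteq\mathcal N$.

It needs no prior and no large-market assumption. At $\beta=1$, the lost welfare and the rents of all sellers together are at most $f(\mathsf{OPT})/e$ in expectation. No polynomial-time algorithm has a better constant, even if it knows the costs and pays no rents.

In Section 5 we determine what incentives alone permit. The table gives the optimal coefficient $\alpha$ for surplus.

| Mechanisms | Optimal $\alpha$ | At $\beta=1$ | Reference |
|---|---|---|---|
| Randomized, polynomial time, $\beta\le1$ | $1-e^{-\beta}$ | $1-1/e$ | Theorem 4.1 |
| Randomized, unlimited time | $\beta(1-e^{-1/\beta})$ | $1-1/e$ | Theorems 5.2 and 5.3 |
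| Deterministic | $\beta/(1+\beta)$ | $1/2$ | Proposition 5.1 |

The guarantee in the last row is implicit in the analysis of cost-scaled greedy [7, 15]. To our knowledge it was the best one available. Appendix A discusses other related work.

## 2 Preliminaries

The valuation $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ has $f(\emptyset)=0$ and, unless stated otherwise, is monotone and submodular. We write $f(i\mid S)=f(S\cup\{i\})-f(S)$, $x^+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. The set $\mathsf{OPT}$ maximizes $f(S)-c(S)$. Algorithms access $f$ by value queries. They may draw real random numbers and perform real arithmetic, including $\exp$ and $\ln$.

A deterministic mechanism maps bids $b_i\geq0$ to a set $S$ and payments $p_i$. Seller $i$ has utility $p_i-c_i\mathbf 1[i\in S]$. The mechanism is IC if bidding $c_i$ is a dominant strategy, IR if doing so always gives non-negative utility, and NAS if always $\sum_ip_i\le f(S)$. A randomized mechanism is *feasible* if it has all three properties for every outcome of its coins.

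A mechanism is an *$(\alpha,\beta)$-approximation in surplus* if, on every instance and under truthful bidding,
$$\mathbb E\Big[f(S)-\sum_ip_i\Big]\ \ge\ \alpha f(O)-\beta c(O)\qquad\text{for all }O\subseteq\mathcal N .$$
Under IR, welfare is at least surplus. A guarantee in surplus thus implies the same guarantee in welfare, and is subject to the following bound.

**Theorem 2.1** (Bodek and Feldman [4, Theorem 1.1]). *Let $\beta\ge0$ and $\varepsilon>0$. No polynomial-time algorithm, given non-negative costs and a value oracle for a monotone submodular $f$, can always output a (possibly random) set $S$ with*
$$\mathbb E[f(S)-c(S)]\ge\max_O\{(1-e^{-\beta}+\varepsilon)f(O)-\beta c(O)\}.$$

## 3 A Pricing Rule for One Seller

Distorted greedy [11, 13] multiplies marginal values by a weight that grows exponentially with time. A seller therefore sees a quantity that rises at a bounded rate and drops whenever a substitute is bought.

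Call $u:[0,1]\to\mathbb R_{\ge0}$ a *path* if $e^{-t}u(t)$ is non-increasing and there are breakpoints $0=t_0<\dots<t_k=1$ such that $u$ is continuous and non-decreasing on each piece $(t_{j-1},t_j]$. Its *averaged price* is
$$\pi(0)=u(0),\qquad \pi(t)=\inf_{0\le s<t}\ \frac1{t-s}\int_s^tu(x)\,dx\quad(t>0).$$

The rule uses the following fixed functions of $t\in[0,1]$ and $z\in[0,e-1]$:
$$\varphi(t)=\frac{e^t-1}{t},\qquad\gamma(z)=1-\ln(e-z),\qquad\Gamma(t)=\gamma(\varphi(t)),\qquad\lambda(t)=\frac{\Gamma'(t)}{\Gamma(t)} .$$
Here $\varphi(0)=1$, and $\gamma$ is a distribution function. Lemma B.1 shows that $\lambda(t)\in[5/8,1]$. Let $c_0=e-e^{1-1/e}\approx0.8367$, so that $\gamma(c_0)=1/e$, and let
$$\omega(z)=\frac{\ln(\gamma(1)/\gamma(z))}{\ln(e\gamma(1))}\qquad(c_0\le z\le1).$$
This function decreases from $1$ to $0$.

> **Algorithm 1: offers to a seller with path $u$**
>
> 1. Give time $0$ a cap $\kappa_0\in[0,c_0]$ with $\Pr[\kappa_0<z]=e\gamma(z)$.
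> 2. Draw *visits* from a Poisson process of rate $1$ on $(0,1]$.
> 3. Give a visit at time $t$ the cap $\kappa_t=\infty$ with probability $\lambda(t)$. Otherwise draw $\kappa_t\in[c_0,1]$ with $\Pr[\kappa_t\ge z]=\omega(z)$. All draws are independent.
> 4. At time $0$ and at each visit, offer $\min\{\pi(t),\ \kappa_t\,u(0)\}$.

The offer at time $t$ depends on $u$ only through its values on $[0,t]$. Let $\theta$ be the largest of all the offers. For a cost $c$, let $\tau$ be the time of the first offer that is at least $c$, with $\tau=\infty$ if there is none. The seller will be bought at time $\tau$, but truthfulness will require paying $\theta$. We define the *gain*
$$G=(u(\tau)-\theta)\,\mathbf 1[\tau\le1].$$

**Theorem 3.1.** *For every path $u$ and every cost $c\ge0$,*
$$\mathbb E[G]\ \ge\ \mathbb E\Big[\int_0^{\tau\wedge1}u(t)\,dt\Big]-c \tag{1}$$
*and*
$$\mathbb E[G]\ \ge\ 0. \tag{2}$$

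The proof is in Appendix B. Inequality (1) will be applied to sellers in the benchmark set. Inequality (2) says that buying from any other seller does no harm.

Each part of the rule has a purpose. On the path $u(t)=e^t$, which describes a seller without substitutes, the parameters give $\theta$ the distribution $\gamma$. Up to scale, this is the optimal single-seller lottery of Bergemann and Schlag [3]. Offering a sample from $\gamma$ at time $0$ would satisfy (1) on this path but violate (2), so high offers must wait.

Waiting has a price, since a seller who accepts early is paid any higher offer that would have come later. Averaging covers this expense: $\pi$ can rise only while $u$ exceeds it, and the auctioneer collects the difference. Finally, the capped visits bring the total rate of offers to $1$, which low-cost sellers require.

## 4 From the Pricing Rule to a Mechanism

We combine the pricing rule with threshold payments, computed as in [7] by rerunning the allocation without the seller in question.

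> **Algorithm 2: the mechanism with parameter $\beta\in(0,1]$**
>
> 1. For each seller independently, draw the caps and visits of Algorithm 1. (All visit times are distinct almost surely.) Set $S=\emptyset$.
> 2. Process the time-$0$ offers in a fixed order, and then all visits in order of time. Skip sellers already in $S$.
> 3. Compute the offers to $i$ from the path $u_i$ defined as follows. Let $u_i(0)=e^{-\beta}f(i\mid S)$, for the set $S$ held when $i$ receives its time-$0$ offer. For $t>0$ let $u_i(t)=e^{-\beta(1-t)}f(i\mid S_t)$, where $S_t$ is the set bought strictly before time $t$.
> 4. Add $i$ to $S$ as soon as an offer to $i$ is at least $b_i$.
> 5. For each winner $i$, repeat the run with the same coins and $b_i=\infty$. Pay $i$ the largest offer it receives in that run. Pay the losers nothing.

**Theorem 4.1.** *For every $\beta\in(0,1]$, Algorithm 2 is feasible and is a $(1-e^{-\beta},\beta)$-approximation in surplus. It makes $O(n^3)$ value queries and runs in expected polynomial time.*

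By Theorem 2.1 the coefficient is optimal. The proof is in Appendix C. Until seller $i$ is bought, the auction coincides with the run without $i$, and that run is independent of the coins of $i$. Each seller therefore faces exactly the problem of Section 3, however the sellers interact through $f$.

## 5 The Limits Imposed by Incentives

We now drop the restriction on running time. The proofs for this section are in Appendix D. We begin by noting that Theorem 4.1 needs randomization.

**Proposition 5.1.** *Let $\beta>0$. A deterministic feasible $(\alpha,\beta)$-approximation in surplus exists if and only if $\alpha\le\beta/(1+\beta)$.*

For randomized mechanisms, a weighted form of the argument of [3] gives the following bound.

**Theorem 5.2.** *Let $\beta>0$. Every $(\alpha,\beta)$-approximation in surplus that is IC and IR in expectation has $\alpha\le\beta(1-e^{-1/\beta})$, even with one seller. For $\beta>1$ this bound is strictly less than $1-e^{-\beta}$.*

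Hence the guarantee $(1-e^{-\beta},\beta)$ can be collected as surplus *if and only if* $\beta\le1$.

One seller turns out to be the worst case, even beyond submodularity. Recall that $f$ is XOS if it is a maximum of non-negative additive functions.

**Theorem 5.3.** *For every $\beta>0$ there is a feasible mechanism for XOS valuations that is a $(\beta(1-e^{-1/\beta}),\beta)$-approximation in surplus. For submodular valuations it can be implemented with $O(n)$ demand and value queries.*

**Remark 5.4.** The welfare guarantee of [7] holds for all $\beta\in[0,1]$ at once, whereas Algorithm 2 takes $\beta$ as input. This is unavoidable. No feasible mechanism is a $(1-e^{-\beta},\beta)$-approximation in surplus both for $\beta=1$ and for some $\beta\in(0,1)$.

## 6 Conclusion

For $\beta\le1$, private costs do not weaken the bi-criteria guarantee that a polynomial-time auctioneer can secure for herself. For $\beta>1$ they do. In that range we have found the optimal surplus guarantee with demand queries, but we do not know whether polynomially many value queries suffice to attain it.

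## A Related Work

**Welfare in submodular procurement.** Our model and the notion of feasibility come from [7]. Cui et al. [6] add a budget and obtain welfare coefficient $0.0877$ at $\beta=1$ for monotone valuations, up to an additive error. The exponential distortion is due to Feldman [11] and Harshaw et al. [13], whose stochastic algorithm also examines elements at random times. Analyzing an agent through the run without it is familiar from online matching [8].

**The buyer's utility.** Cary et al. [5] and Ray et al. [16] study prior-free profit in procurement, against benchmarks weaker than the optimal welfare. Eden et al. [10] observe that no multiplicative prior-free guarantee on utility is possible even with one seller, and turn to Bayesian mechanisms for additive values. Bergemann, Heumann and Morris [2] prove prior-free ratio guarantees for a buyer of a divisible quantity.

**Minimax regret.** Our single-seller problem at $\beta=1$ is the mirror image of the pricing problem in [3], whose minimax regret is $1/e$. Second-price auctions with random reserves extend that solution to several bidders and to additive goods [1, 18]. The submodular case of Theorem 5.3 is a procurement analogue of these auctions. All of them optimize exactly, which is the step that Theorem 4.1 must avoid.

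**Potentials.** The potential in the XOS case of Theorem 5.3 is a truncation of that of Hart and Mas-Colell [14]. Dobzinski and Ovadia [9] run VCG with the untruncated potential for cost sharing, and Filmus and Ward [12] use a related one for local search.

## B Omitted Details from Section 3

If $u(0)=0$, then $u$ and all offers vanish, and Theorem 3.1 is trivial. Otherwise we rescale $u$ and $c$ so that $u(0)=1$.

### B.1 The Parameters

Write $v(t)=e-\varphi(t)\in[1,e-1]$. Then $\Gamma=1-\ln v$ and $\lambda=\varphi'/(v\Gamma)$.

**Lemma B.1.** *The function $\varphi$ is log-convex, and $\max\{\frac12,t\}\le\varphi'(t)\le\frac{1+t}2$. Moreover $v\Gamma\le1$, and $\lambda$ is non-decreasing with values in $[5/8,1]$.*

*Proof.* Since $\varphi(t)=\int_0^1e^{xt}dx$, both $\varphi$ and $\varphi'$ are increasing and log-convex. We have $\varphi'(0)=\frac12$, $\varphi'(1)=1$ and $\varphi''\le\varphi''(1)=e-2<1$. These facts give the bounds on $\varphi'$. In particular $v-1=\int_t^1\varphi'\le1-t$.

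The function $x(1-\ln x)$ has value $1$ and slope $0$ at $x=1$, and its second derivative lies in $[-1,0]$ for $x\ge1$. Hence
$$1\ \ge\ v\Gamma\ \ge\ 1-\tfrac12(1-t)^2\ \ge\ \tfrac{1+t}2\ \ge\ \varphi',$$
so $\lambda\le1$. Next, $(v\Gamma)'=\varphi'\ln v$, and $\varphi''/\varphi'\ge\varphi''(0)/\varphi'(0)=\frac23$. Thus
$$(\ln\lambda)'=\varphi''/\varphi'-\lambda\ln v\ \ge\ \tfrac23-\ln(e-1)>0 .$$
Finally, $\lambda(0)=1/(2(e-1)\gamma(1))>0.63$. ∎

Extend $\omega$ by $1$ below $c_0$ and by $0$ above $1$. A *$z$-visit* is a visit whose cap is at least $z$. The $z$-visits form a Poisson process with the non-decreasing intensity
$$\lambda_z=\lambda+\omega(z)(1-\lambda)\in[5/8,1].$$
The probability that there is no $z$-visit after time $t$ is $\Gamma_z(t)=\exp(-\int_t^1\lambda_z)$. Since $\Gamma(1)=1$ and $\int_0^1(1-\lambda)=\ln(e\gamma(1))$,
$$\lambda_z\equiv1\ \ (z\le c_0),\qquad\Gamma_z(0)=\gamma(z)\ \ (c_0\le z\le1),\qquad\Gamma_z=\Gamma\ \ (z\ge1). \tag{3}$$

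The *reference path* is $\bar u(t)=e^t$, whose averaged price is $\varphi$. A bar marks a quantity computed on this path with the same coins. We have
$$\Pr[\bar\theta<z]=\gamma(z)\qquad(0\le z\le e-1). \tag{4}$$
Indeed, the probability is $e\gamma(z)\cdot e^{-1}$ for $z\le c_0$, it is $\Gamma_z(0)$ for $c_0\le z\le1$, and it is $\Gamma(s)$ for $z=\varphi(s)$. Differentiation verifies that
$$\int_0^z\gamma=z-(e-z)\gamma(z),\qquad\text{and so}\qquad\mathbb E[\bar\theta]=\int_0^{e-1}(1-\gamma)=1. \tag{5}$$

### B.2 The Averaged Price

For $z>0$ let $E_z=\{t:\pi(t)\ge z\}$. A visit produces an offer of at least $z$ exactly when it is a $z$-visit lying in $E_z$. We call the connected components of $E_z$ *$z$-blocks*, and those of $[0,1]\setminus E_z$ *$z$-gaps*. Let $\mathcal G_z$ be the set of endpoint pairs $(r,s)$ of the $z$-gaps that are followed by a block.

**Lemma B.2.**

1. *We have $\pi\le u$. For $s\le t$ and $h=\pi(s)/\varphi(s)$, we have $u(t)\le he^t$ and $\pi(t)\le h\varphi(t)$.*
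2. *There are finitely many $z$-blocks, and they are closed. If one starts at $s>0$, then $\pi(s)=z$.*
3. *A $z$-gap with endpoints $r<s$ satisfies $\int_r^su\le z(s-r)$.*
4. *For every non-negative Borel function $m$,*
$$\int_0^1(u-\pi)\,m\,dt=\int_0^\infty\sum_{(r,s)\in\mathcal G_z}(s-r)\,m(s)\,dz .$$

*Proof.* (1) Left-continuity of $u$ gives $\pi\le u$. For $s=0$ the other two bounds follow from $u(t)\le e^t$. For $s>0$, let $a$ be the average of $u$ on a window $[s-d,s]$. On this window $u(x)\ge u(s)e^{x-s}$. As $e^d/\varphi(d)$ is increasing,
$$u(s)\le ae^d/\varphi(d)\le ae^s/\varphi(s).$$
Hence $u(t)\le ae^t/\varphi(s)$. With $w=t-s$, the average of $u$ on $[s-d,t]$ is at most
$$\frac{ad+ae^d(e^w-1)/\varphi(d)}{d+w}=a\,\frac{\varphi(d+w)}{\varphi(d)}\le a\,\frac{\varphi(t)}{\varphi(s)},$$
by log-convexity. Now take the infimum over $d$.

(2) If $t<t'$ lie in the same piece, then $u\ge u(t)\ge\pi(t)$ on $[t,t']$, and so $\pi(t')\ge\pi(t)$. Together with part 1, this shows that $\pi$ is continuous and non-decreasing on each piece and can only jump downward at a breakpoint. The claims follow.

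(3) This is the rising-sun argument. Let $W_z(t)=\int_0^t(u-z)$. A time $t>0$ lies in $E_z$ if and only if it maximizes $W_z$ on $[0,t]$. So $r$ maximizes $W_z$ on $[0,r]$. If $W_z(t)>W_z(r)$ for some $t$ in the gap, a maximizer on $[0,t]$ would lie in $(r,t]\cap E_z$, which is empty. By continuity, $W_z(s)\le W_z(r)$.

(4) Both sides integrate $m$ against a measure, so it suffices to take $m=\mathbf 1_{[0,t]}$. Let $x_z$ be the last point of $\{0\}\cup(E_z\cap[0,t])$. It maximizes $W_z$ on $[0,t]$. The convex function $z\mapsto\max_{[0,t]}W_z$ therefore has derivative $-x_z$ almost everywhere. It falls from $\int_0^tu$ to $0$, so $\int_0^\infty x_z\,dz=\int_0^tu$. On the other hand,
$$x_z=|E_z\cap[0,t]|+\sum_{(r,s)\in\mathcal G_z,\ s\le t}(s-r),$$
and the first term integrates to $\int_0^t\pi$. ∎

Part 1 with $s=0$ gives $\pi\le\varphi$, and hence $\theta\le\bar\theta$. If $c=0$, then $\tau=0$ and $\mathbb E[G]\ge1-\mathbb E[\bar\theta]=0$, which proves both (1) and (2). From now on $c>0$.

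Let $\sigma_r$ be the first time in $(r,1]$ at which an offer is at least $c$, or $\infty$ if there is none. Let $\theta_r$ be the largest offer in $(r,1]$, or $0$ if there is none.

### B.3 Proof of Inequality (1)

Define the losses
$$L=\int_0^{\tau\wedge1}u-G,\qquad L_r=\int_r^{\sigma_r\wedge1}u+(\theta_r-u(\sigma_r))\mathbf 1[\sigma_r\le1].$$
We must show that $\mathbb E[L]\le c$. If $[s,t]\subseteq E_c$, then for every bounded measurable function $g$,
$$\mathbb E\Big[\int_s^{\sigma_s\wedge t}g-g(\sigma_s)\mathbf 1[\sigma_s\le t]\Big]=\int_s^tg(x)\,(1-\lambda_c(x))\,e^{-\int_s^x\lambda_c}\,dx. \tag{6}$$
Because $\lambda_c\le1$, this expression is monotone in $g$.

**Lemma B.3.** *If $r=1$ or $r$ is the left endpoint of a $c$-gap, then*
$$\mathbb E[(\theta_r-c)^+]\le\tfrac12c(1-r)^2\qquad\text{and}\qquad\mathbb E[L_r]\le c(1-r).$$

*Proof.* The case $r=1$ is trivial. Otherwise, apply Lemma B.2(1) at times decreasing to $r$. For $t>r$ this gives $\pi(t)\le c\varphi(t)/\varphi(r)\le c(1+t-r)$. Summing $(\pi-c)^+$ over the visits after $r$ proves the first bound.

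We prove the second by backward induction over the gaps. If no block follows the gap, it is Lemma B.2(3). Otherwise let $[s,t]$ be the next block. Then $L_r=\int_r^su+L_s$, so by Lemma B.2(3) it suffices to show that $\mathbb E[L_s]\le c(1-s)$.

Put $h=c/\varphi(s)\le c$ and $y=1-t$. By Lemma B.2(1) and (2), $u(x)\le he^x$ and $\pi(x)\le h\varphi(x)$ for $x\ge s$. Let $\mathcal A$ be the event that $(s,t]$ contains a $c$-visit, and let $\rho$ be the last such visit. We have
$$L_s=\Big(\int_s^{\sigma_s\wedge t}u-u(\sigma_s)\mathbf 1_{\mathcal A}\Big)+\theta_s\mathbf 1_{\mathcal A}+L_t(1-\mathbf 1_{\mathcal A}).$$
By (6) with $g(x)=he^x$, the first term has expectation at most $h(e^t-e^s)-he^t\Pr[\mathcal A]$. On $\mathcal A$ we have $\theta_s\le h\varphi(\rho)+(\theta_t-c)^+$. The visits after $t$ are independent of $\mathcal A$, and both bounds of the lemma hold at $t$. Using $c(y-y^2/2)\ge hty$, we get
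$$\mathbb E[L_s]\le h(e^t-e^s)+cy-h\,\mathbb E\big[(e^t+ty-\varphi(\rho))\mathbf 1_{\mathcal A}\big]. \tag{7}$$

We bound the last expectation in two steps. First, for $x\le t$,
$$e^t+ty-\varphi(x)\ \ge\ t\,\Gamma(t)\,(e-\varphi(x)). \tag{8}$$
Since $t\Gamma(t)\le1$, it is enough to check $x=t$. There the left side equals $t(\varphi'(t)+y)\ge t$, and the right side is at most $t$, both by Lemma B.1.

Second, the density of $\rho$ at $x$ satisfies
$$\lambda_c(x)e^{-\int_x^t\lambda_c}\ \ge\ \lambda(x)e^{-\int_x^t\lambda}=\frac{\varphi'(x)}{(e-\varphi(x))\,\Gamma(t)}. \tag{9}$$
To see the inequality, let $\epsilon=\lambda_c(x)-\lambda(x)$. As $\lambda_c-\lambda$ is non-increasing, $\int_x^t(\lambda_c-\lambda)\le\epsilon$. Also $\lambda_c(x)e^{-\epsilon}\ge\lambda_c(x)-\epsilon=\lambda(x)$.

By (8) and (9), the last expectation in (7) is at least $t(\varphi(t)-\varphi(s))$. Since $e^t-e^s=t\varphi(t)-s\varphi(s)$, we conclude that
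$$\mathbb E[L_s]\le h\varphi(s)(t-s)+cy=c(1-s).\qquad∎$$

If $c>1$, then $0$ is the left endpoint of a $c$-gap and $L=L_0$. Lemma B.3 then gives (1).

Suppose that $c\le1$, and let $[0,t]$ be the first $c$-block. On the reference path,
$$\bar L=e-1-(e-\bar\theta)\mathbf 1[\bar\theta\ge c].$$
By (4), $\bar\theta$ has density $1/(e-z)$, so $\mathbb E[\bar L]=c$. It remains to show that $\mathbb E[L]\le\mathbb E[\bar L]$.

On both paths, an offer in $[0,t]$ is at least $c$ exactly when its cap is. So $\tau=\bar\tau$ whenever either is at most $t$. Write
$$L=\Big(\int_0^{\tau\wedge t}u-u(\tau)\mathbf 1[\tau\le t]\Big)+\theta\,\mathbf 1[\tau\le t]+L_t\mathbf 1[\tau>t],$$
and likewise for $\bar L$. The first term is $-1$ on both paths if $\tau=0$. Given $\tau>0$, its expectation is at least as large on the reference path, by (6). For the second term we use $\theta\le\bar\theta$. For the third, by independence and Lemma B.3, it suffices to show that $\mathbb E[\bar L_t]\ge cy$, where $y=1-t$.

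We have $\bar L_t=e-e^t-(e-\bar\theta_t)\mathbf 1[\bar\theta_t\ge c]$. Apart from an atom at $0$, the variable $\bar\theta_t$ has density $\partial_z\Gamma_z(t)$ on $[c_0,1]$ and density $1/(e-z)$ on $[\varphi(t),e-1]$. With $c_1=\max\{c,c_0\}$, this gives
$$\mathbb E[\bar L_t]=y\varphi(t)-\int_{c_1}^1(e-z)\,\partial_z\Gamma_z(t)\,dz .$$
By the definition of $\omega$,
$$(e-z)\,\partial_z\Gamma_z(t)=\frac{\Gamma_z(t)}{\gamma(z)}\cdot\frac{\int_t^1(1-\lambda)}{\int_0^1(1-\lambda)}\le e^ty .$$
Here we used $\Gamma_z(t)\le e^t\Gamma_z(0)$, equation (3), and the fact that $1-\lambda$ is non-increasing. Hence $\mathbb E[\bar L_t]\ge y(\varphi(t)-e^t(1-c_1))$. This is at least $yc_1\ge yc$, because
$$\varphi(t)-1\ \ge\ t/2\ \ge\ 0.17(e-1)t\ \ge\ (e^t-1)(1-c_1).$$
Inequality (1) follows. ∎

### B.4 Proof of Inequality (2)

We first ignore the offer at time $0$. Write $\sigma=\sigma_0$ and
$$I=\mathbb E\big[(u(\sigma)-\theta_0)\mathbf 1[\sigma\le1]\big].$$
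Let $q(t)=\Pr[\sigma>t]\ge e^{-t}$. The density of $\sigma$ is $m(t)=\lambda_c(t)q(t)\mathbf 1[t\in E_c]$. For $z>c$ define
$$I_z=\Pr[\sigma\in E_z,\ \theta_0<z]+\sum_{(r,s)\in\mathcal G_z}\Big((s-r)m(s)-\Pr[r<\sigma<s,\ \theta_0\ge z]\Big). \tag{10}$$

**Lemma B.4.** *Every summand in (10) is non-negative, and $I\ge\int_c^\infty I_z\,dz\ge0$.*

*Proof.* If $\sigma\le1$, then both $\pi(\sigma)$ and $\theta_0$ are at least $c$. Otherwise $\theta_0<c$. Therefore
$$I=\int_0^1(u-\pi)\,m\,dt+\int_c^\infty\big(\Pr[\sigma\in E_z]-\Pr[\theta_0\ge z]\big)\,dz .$$
If $\theta_0\ge z$ and $\sigma\notin E_z$, then $\sigma$ lies in a gap that is followed by a block. Lemma B.2(4) now gives $I\ge\int_c^\infty I_z\,dz$.

Fix $(r,s)\in\mathcal G_z$. Since $s\in E_z\subseteq E_c$, every $x\le s$ satisfies $m(x)\le\lambda_c(s)\le e^sm(s)$. The event in the summand requires a visit in $[s,1]$. Its probability is therefore at most
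$$(s-r)\,e^sm(s)\,(1-e^{s-1})\ \le\ \tfrac e4\,(s-r)\,m(s).\qquad∎$$

If $c\ge c_0$, the offer at time $0$ is almost surely below $c$, so $\mathbb E[G]=I\ge0$.

Assume from now on that $c<c_0$. Purchases at time $0$ may have negative expected gain, and we must show that later purchases make up for it. Define
$$Q=1-\mathbb E[\max\{c_0,\theta_0\}],\qquad K(t)=(1+t)e^{1-t}-1,$$
$$X(\delta)=\int_0^1\big(\delta K-(1-\Gamma)\big)^+\varphi'\,dt .$$

**Lemma B.5.** *If $0\le\delta\le0.23$, then $X(\delta)\le0.86\,\delta^2$.*

*Proof.* Put $y=1-t$ and $\ell=1-\Gamma=\ln v$. As a function of $y$, $\ell$ is concave and increasing, with
$$\ell(0)=0,\qquad\ell(\tfrac12)=\ln(e+2-2\sqrt e)>0.35,\qquad\ell(1)>0.54 .$$
Also $K\le1+y$, since $dK/dy=(1-y)e^y\le1$.

On $[\frac12,1]$, the concave function $\ell-\delta(1+y)$ is positive at both ends, so the integrand vanishes. On $[0,\frac12]$ we have $y\le\ell/0.7$, so $\delta K-\ell\le\delta-\frac23\ell$. Finally, $\varphi'\,dy=e^\ell d\ell$, and $e^\ell\le1+1.2\ell$ for $0\le\ell\le0.35$. Hence
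$$X(\delta)\le\int_0^{3\delta/2}(\delta-\tfrac23\ell)(1+1.2\ell)\,d\ell=\tfrac34\delta^2(1+0.6\,\delta)\le0.86\,\delta^2.\qquad∎$$

**Lemma B.6.** *For every $\eta\in[0,5/8]$ and $\delta=\eta/e$,*
$$\eta I+(1-\eta)Q\ \ge\ \int_0^{c_0}(\delta-\gamma(z))\,dz-0.86\,\delta^2 .$$

*Proof.* Let $Y_z=\eta I_z-(1-\eta)\Pr[\theta_0\ge z]$. By Lemma B.4,
$$\eta I+(1-\eta)Q\ \ge\ (1-\eta)(1-c_0)+\int_{c_0}^\infty Y_z\,dz. \tag{11}$$
Fix $z\ge c_0$. If $E_z$ is empty, then $Y_z=0$. Otherwise let $s=s(z)=\min E_z$ and $q=q(s)$, and put
$$D=[s,1]\setminus E_z,\qquad A=\int_D\lambda_z,\qquad B=\int_D(1-\lambda_z).$$

The event $\theta_0<z$ has probability $\Gamma_z(s)e^A$ and is independent of the visits before $s$. Next, suppose that $\sigma\ge s$, that $D$ contains no visit, and that $E_z$ contains a visit but no $z$-visit. This has probability $q(\Gamma_z(s)e^{-B}-e^{s-1})$. Every visit is a $c$-visit, so it implies that $\sigma\in E_z$ and $\theta_0<z$.

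In the sum in (10), keep only the gap that ends at $s$, if $s>0$. Since $m(s)=q$,
$$I_z\ \ge\ q\big(\Gamma_z(s)e^{-B}-e^{s-1}\big)+sq-(1-q)\big(1-\Gamma_z(s)e^A\big).$$
This also holds for $s=0$, where $q=1$. Consequently
$$Y_z\ \ge\ \eta q(1+s-e^{s-1})-1+\Gamma_z(s)\big[(1-\eta q)e^A+\eta qe^{-B}\big].$$
By $e^x\ge1+x$, the bracket is at least $1+\int_D(\lambda_z-\eta q)$. This is at least $1$ because $\lambda_z\ge5/8\ge\eta$. Using $q\ge e^{-s}$, we obtain
$$Y_z\ \ge\ \delta K(s)-(1-\Gamma_z(s)). \tag{12}$$

For $c_0\le z\le1$ we have $s=0$, and by (3) the right side of (12) equals $\gamma(z)-\delta-(1-\eta)$.

For $z>1$ we have $\Gamma_z=\Gamma$. Let $M(t)=\max_{[0,t]}\pi$, so that $s(z)$ is the time at which $M$ reaches $z$. Lemma B.2(1) and $\pi\le\varphi$ give $M(t')-M(t)\le\varphi(t')-\varphi(t)$ for $t\le t'$. Hence
$$\int_1^\infty Y_z\,dz\ \ge\ -\int_0^1(1-\Gamma-\delta K)^+\,dM\ \ge\ -\int_0^1(1-\Gamma-\delta K)^+\varphi'\,dt .$$

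We evaluate the last integral. By (5), $\int_0^1(1-\Gamma)\varphi'=\int_1^{e-1}(1-\gamma)=\int_0^1\gamma$. Integration by parts, in which the boundary terms cancel, gives $\int_0^1K\varphi'=\int_0^1e^{1-t}(e^t-1)\,dt=1$. So the last integral equals $\int_0^1\gamma-\delta+X(\delta)$. Substituting into (11),
$$\eta I+(1-\eta)Q\ \ge\ \int_{c_0}^1(\gamma-\delta)-\int_0^1\gamma+\delta-X(\delta)=\int_0^{c_0}(\delta-\gamma)-X(\delta).$$
Since $\delta\le5/(8e)<0.23$, Lemma B.5 completes the proof. ∎

Now let $\delta=\gamma(c)$ and $\eta=e\delta=\Pr[\kappa_0<c]$. Given $\kappa_0<c$, the expected gain is $I$. If $\kappa_0\ge c$, then
$$G=1-\max\{\kappa_0,\theta_0\}\ \ge\ 1-\max\{c_0,\theta_0\}+(c_0-\kappa_0)\mathbf 1[\text{there is no visit}].$$
There is no visit with probability $1/e$. Integrating by parts over $\kappa_0$ gives
$$\mathbb E[G]\ \ge\ \eta I+(1-\eta)Q+\int_c^{c_0}(\gamma(z)-\delta)\,dz. \tag{13}$$

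*Case $\eta\le5/8$.* By Lemma B.6 and (5),
$$\mathbb E[G]\ \ge\ \int_0^c(\delta-\gamma)-0.86\,\delta^2=e\delta-c-0.86\,\delta^2 .$$
Since $c=e(1-e^{-\delta})$, we have $e\delta-c\ge\frac e2\delta^2(1-\frac\delta3)\ge\delta^2$. Hence $\mathbb E[G]\ge0$.

*Case $\eta>5/8$.* Apply Lemma B.6 with the parameter $5/8$. We have $5c_0/(8e)>0.1923$, and (5) gives $\int_0^{c_0}\gamma<0.1445$. Therefore
$$\tfrac58I+\tfrac38Q\ >\ 0.1923-0.1445-0.0455\ >\ 0 .$$
The quantity $\eta I+(1-\eta)Q$ is a convex combination of this one and $I\ge0$. The integral in (13) is non-negative, so again $\mathbb E[G]\ge0$.

This proves (2) and completes the proof of Theorem 3.1. ∎

## C Omitted Details from Section 4

*Proof of Theorem 4.1.* Fix the coins. For each seller $i$, consider the run with $b_i=\infty$. Let $u_i$ be the function of step 3 in that run, and let $\theta^i$ be the largest offer to $i$. Neither depends on $b_i$, and $u_i$ does not depend on the coins of $i$. By submodularity and $\beta\le1$, the function $u_i$ is a path.

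**Feasibility.** The actual run agrees with this one until the time $\tau_i$ of the first offer to $i$ that is at least $b_i$. So $i$ wins if and only if $b_i\le\theta^i$, and is then paid $\theta^i$. This gives IC and IR.

Let $\Delta_i$ be the marginal value of a winner $i$ at the moment it is bought. In the run with $b_i=\infty$, the offers before $\tau_i$ are smaller than the offer at $\tau_i$. An offer at a time $t\ge\tau_i$ is at most $u_i(t)\le\Delta_i$. Hence $\sum_{i\in S}\theta^i\le\sum_{i\in S}\Delta_i=f(S)$, which is NAS.

**Surplus.** Let the bids be truthful, and put $G_i=(u_i(\tau_i)-\theta^i)\mathbf 1[\tau_i\le1]$. Each winner satisfies
$$\Delta_i=u_i(\tau_i)+\beta\int_{\tau_i}^1e^{-\beta(1-t)}\Delta_i\,dt .$$
Summing over the winners and subtracting the payments,
$$f(S)-\sum_ip_i=\sum_{i\in\mathcal N}G_i+\beta\int_0^1e^{-\beta(1-t)}f(S_t)\,dt .$$
Fix $O\subseteq\mathcal N$. Monotonicity and submodularity give $f(S_t)\ge f(O)-\sum_{i\in O}f(i\mid S_t)$. Moreover, $e^{-\beta(1-t)}f(i\mid S_t)=u_i(t)\mathbf 1[t\le\tau_i]$ for $t>0$. Therefore
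$$f(S)-\sum_ip_i\ \ge\ (1-e^{-\beta})f(O)+\sum_{i\notin O}G_i+\sum_{i\in O}\Big(G_i-\beta\int_0^{\tau_i\wedge1}u_i\Big).$$

For each $i$, condition on the coins of the other sellers. This fixes $u_i$, so Theorem 3.1 applies. By (2), each term of the first sum has non-negative expectation. Adding $\beta$ times (1) to $1-\beta$ times (2) shows that each term of the second sum has expectation at least $-\beta c_i$. The guarantee follows.

**Running time.** A run passes through at most $n+1$ sets, so it needs $O(n^2)$ marginal values. There are at most $n+1$ runs, and the expected number of visits is $n$. The function $s\mapsto\int_0^su_i$ is convex between breakpoints. The infimum defining $\pi(t)$ is therefore attained at one of the $O(n)$ breakpoints before $t$, and each of these averages has a closed form. ∎

## D Omitted Details from Section 5

Consider one seller with $f(\{1\})=1$, and a mechanism that is IC and IR in expectation. Let $x(c)$ be the probability of purchase at cost $c$. The seller's utility is convex in $c$, with derivative $-x(c)$ almost everywhere, and it is non-negative. So $x$ is non-increasing, and the expected surplus satisfies
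$$\mathrm{Sur}(c)\ \le\ (1-c)\,x(c)-\int_c^\infty x. \tag{14}$$

*Proof of Proposition 5.1.* Visit the sellers in any order, and offer $i$ the price $f(i\mid S)/(1+\beta)$, where $S$ is the set bought so far. This mechanism is feasible, and its surplus is $\frac\beta{1+\beta}f(S)$. Every loser $i$ has $f(i\mid S)\le(1+\beta)c_i$ for the final set $S$. Hence $f(S)\ge f(O)-(1+\beta)c(O)$, and the guarantee follows.

Conversely, a deterministic mechanism for one seller buys below some threshold $\theta$. By (14), its surplus is at most $(1-\theta)^+$ at $c=0$, and at most $0$ at every $c>\theta$. So $\alpha\le\min\{(1-\theta)^+,\beta\theta\}\le\beta/(1+\beta)$. ∎

*Proof of Theorem 5.2.* Let $a=1-e^{-1/\beta}$. Draw $c$ from the distribution function $H(c)=(1-a)/(1-c)$ on $[0,a]$, which has an atom of mass $1-a$ at $0$. Since $(1-c)H'(c)=H(c)$, averaging (14) gives
$$\mathbb E[\mathrm{Sur}(c)]\le(1-a)\,x(0)-\int_a^\infty x .$$
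Also $\mathbb E[c]=a-(1-a)/\beta$. Averaging the guarantee $\mathrm{Sur}(c)\ge\alpha-\beta c$ therefore yields
$$\alpha\ \le\ \beta a-\int_a^\infty x\ \le\ \beta(1-e^{-1/\beta}). \tag{15}$$

Let $\beta>1$. The function $\psi(w)=\int_0^1(1-e^{-ws})\,ds$ is concave, with $\psi(0)=0$ and $\psi(1)=1/e$. Thus
$$1-\beta(1-e^{-1/\beta})=\psi(1/\beta)\ge\frac1{e\beta}>e^{-\beta}.\qquad∎$$

*Proof of Theorem 5.3.* We construct set functions $\Phi_r$, continuously differentiable in $r\ge0$, with $\Phi_0\equiv0$ and
$$f(S)-\sum_{i\in S}\big(\Phi_r(S)-\Phi_r(S\setminus\{i\})\big)\ \ge\ \partial_r\Phi_r(S)\ \ge\ e^{-r}f(S). \tag{16}$$

For submodular $f$, take $\Phi_r=(1-e^{-r})f$. Then (16) follows from $\sum_{i\in S}f(i\mid S\setminus\{i\})\le f(S)$.

For XOS $f$, let $F_S(q)$ be the expected value of a random subset of $S$ that keeps each element independently with probability $q$. Take $\Phi_r(S)=\int_0^rF_S(e^{-s})\,ds$. Multilinearity gives
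$$\sum_{i\in S}\big(F_S(q)-F_{S\setminus\{i\}}(q)\big)=qF_S'(q).$$
So the left side of (16) equals $F_S(e^{-r})=\partial_r\Phi_r(S)$. An additive function that supports $f$ at $S$ shows that $F_S(q)\ge qf(S)$, which is the second inequality.

The mechanism draws $r$ uniformly from $[0,1/\beta]$ and runs VCG with the valuation $\Phi_r$. It buys a set $S^r$ maximizing $\Phi_r(S)-b(S)$ and pays each winner
$$p_i=\Phi_r(S^r)-b(S^r\setminus\{i\})-\max_{T\not\ni i}\big(\Phi_r(T)-b(T)\big).$$
This is IC and IR. Choosing $T=S^r\setminus\{i\}$ shows that $p_i\le\Phi_r(S^r)-\Phi_r(S^r\setminus\{i\})$. By (16), the surplus is at least $\partial_r\Phi_r(S^r)\ge0$, so NAS holds.

Let $V(r)=\max_S(\Phi_r(S)-c(S))$. This function is Lipschitz, with $V(0)=0$ and $V'(r)=\partial_r\Phi_r(S^r)$ almost everywhere. The expected surplus is therefore at least
$$\beta V(1/\beta)\ \ge\ \beta\Phi_{1/\beta}(O)-\beta c(O)\ \ge\ \beta(1-e^{-1/\beta})f(O)-\beta c(O).$$
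In the submodular case, each of the at most $n+1$ maximizations is one demand query. ∎

*Proof of Remark 5.4.* If the guarantee holds at $\beta=1$, then (15) forces $x(c)=0$ for all $c>1-1/e$. At these costs the surplus is at most $0$. For $\beta\in(0,1)$ we have $(1-e^{-\beta})/\beta>1-1/e$, so the guarantee at $\beta$ requires positive surplus at some of them. ∎
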